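# Loss of Closed-Loop Smoothness at the Vanishing Constraint of a CLF Quadratic Program

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The min-norm controller built from a strict quadratic control Lyapunov function (CLF) is Lipschitz, and it is smooth wherever its constraint has a positive multiplier. The constraint vanishes at the target, however. This paper examines how much smoothness the closed loop can retain there when the plant is a set of double integrators. With one output, a bi-Lipschitz change of coordinates makes the closed loop linear. With two outputs and the standard choice of identity weights, trajectories already fail to be Lipschitz in the initial condition uniformly in time. Other weights make the Hölder exponent arbitrarily small.**

**The main result is that any dynamics can occur. Given enough outputs and a small enough prescribed rate, any smooth map of a compact domain into its interior is approximated in $C^1$ by a return map of the closed loop, taken modulo complex scaling. As a consequence, there are designs whose total control effort is nowhere differentiable on an open invariant cone on which the controller is analytic.**

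## I. INTRODUCTION

Quadratic programs (QPs) that enforce the decrease of a control Lyapunov function are a standard way to regulate the outputs of a robot. After input-output linearization the outputs are double integrators. A Riccati equation supplies a rapidly exponentially stabilizing CLF (RES-CLF), and the QP selects the smallest input that achieves a prescribed rate of decrease [2].

Morris, Powell and Ames [1] studied the smoothness of this controller. Their Theorem 2 gives continuous differentiability under linear independence and strict complementary slackness. They observe that the argument fails at the target, where the constraint vanishes, and their Theorem 3 gives conditions for continuity at vanishing constraints. The controller is homogeneous and nonlinear, so it has no derivative at the target. One might still expect this singularity to be harmless. It could be removable by a change of coordinates, and trajectories that stay in the smooth region could depend smoothly on their initial conditions, uniformly in time.

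In this paper we show that the singularity is removable for one output, and that both expectations fail for more. The main result (Theorem 4) shows that the direction from which the state approaches the target can follow, up to a small $C^1$ error, any prescribed smooth dynamics. The number of outputs depends on those dynamics, and the prescribed rate $c_3$ must be small. Two case studies quantify the loss of smoothness.

The first (Theorem 5) gives a family of designs with an open invariant cone on which the hypotheses of [1, Theorem 2] hold everywhere. At every point of this cone, the trajectory and the total effort have Hölder exponent of order $c_3$ and no better. This matches the elementary Grönwall bound up to a constant factor.

The second (Theorem 6) concerns two outputs, as in the compass gait example of [1]. For $Q=I$ and the rate recommended in [2], the Hölder exponent of the trajectory is below $0.84$. For other decoupled weights it is arbitrarily small.

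## II. BACKGROUND

Consider $\ddot y=\mu$ with $y\in R^n$. With $\eta=(y,\dot y)$ this reads

$$\dot\eta=F\eta+G\mu,\qquad F=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad G=\begin{bmatrix}0\\I\end{bmatrix}. \tag{1}$$

For $P=P^T>0$ and $c_3\ge0$, put

$$V=\eta^TP\eta,\qquad s=G^TP\eta,\qquad N=\tfrac12\eta^T(F^TP+PF+c_3P)\eta .$$

The controller of [1, (22)] is

$$\mathcal P(\eta)=\begin{cases}\operatorname{argmin}_{\mu\in R^n}&\frac12\mu^T\mu\\ \text{subject to}& s^T\mu\le -N,\end{cases} \tag{2}$$

where the constraint says $\dot V\le-c_3V$. The RES-CLF parameter $\varepsilon$ of [1], [2] only rescales time, $y$ and $\mu$, so we set $\varepsilon=1$.

### A. Literature on Regularity and Dynamics of QP Controllers

Continuity properties of min-norm controllers are due to Freeman and Kokotović [3]. Robinson [4] showed that dependent constraints can destroy Lipschitz continuity of a minimizer. Mestres, Allibhoy and Cortés [5] establish the weaker properties that remain under Slater's condition and examine uniqueness of solutions. The phenomena below have a different cause, since (2) has one constraint and a globally Lipschitz minimizer.

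Davydov and Bullo [6] prove stability of projection-based controllers through contraction of an auxiliary system. Safety filters are known to create undesired equilibria and limit cycles [7], and Kiss et al. [8] give a chaotic example for a linear plant with an unstable nominal loop. In our setting every trajectory converges exponentially. We are not aware of earlier results on universality or on Hölder exponents for the closed loop of (2).

Realizing arbitrary dynamics within a rigid class of equations goes back at least to Poláčik [9]; see also Tao [10] and Torres de Lizaur [11]. Our proof borrows steering by highly oscillatory inputs [12] and Carleman's monomial coordinates [13]. The passage from expansion to a nowhere differentiable function uses the mechanism of Kaplan, Mallet-Paret and Yorke [14].

### B. Additional Definitions

A design $(P,c_3)$ is *strict* if $N<0$ whenever $s=0$ and $\eta\ne0$. The minimizer of (2) is then

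$$\mu=-\lambda s,\qquad \lambda=\max(N,0)/|s|^2, \tag{3}$$

with $\lambda=0$ where $s=0$. On $\{\lambda>0\}$ the hypotheses of [1, Theorem 2] hold, $\mu$ is analytic, and $\dot V=-c_3V$.

Multiplying $P$ by $r>0$ does not change the controller. The matrix $rP$ solves the Riccati equation of [1], [2] with weight

$$Q_r=r^2PGG^TP-r(F^TP+PF).$$

For a strict design, Finsler's lemma gives $Q_r>0$ for large $r$. Thus every strict design is of the form considered in [1].

The *standard rate* of [2] is $\operatorname{eig}_{\min}(Q_r)/\operatorname{eig}_{\max}(rP)$. This ratio is continuous in $r$. Its limit as $r\to0$ is nonpositive, because $F\eta=0$ when $\dot y=0$. Hence every sufficiently small $c_3>0$ is the standard rate of some $Q_r>0$.

Let $\eta(t,\eta_0)$ denote the closed-loop solution. The *solution map* and the *total effort* are

$$\Phi(\eta_0)=\eta(\cdot,\eta_0)\in L^\infty[0,\infty),\qquad J(\eta_0)=\int_0^\infty|\mu(\eta(t,\eta_0))|^2dt .$$

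A map is *$\alpha$-Hölder at* $\eta_0$ if its values at $\eta_0$ and at nearby $\eta$ differ by $O(|\eta-\eta_0|^\alpha)$.

## III. TWO RESULTS FROM THE LITERATURE ON SINGULAR LIMITS

We use two classical theorems. Their $C^1$ forms follow by applying the usual statements to the system together with its variational equation, which satisfies the same hypotheses.

*Theorem 1:* [Averaging, see [15]] Consider

$$\dot q=Y_0(t,q)+\sum_{l\ne0}e^{ilMt}Y_l(t,q)+r_M(t,q).$$

Suppose that the sum is finite, that the $Y_l$ are smooth and independent of $M$, and that $r_M$ and $\partial_qr_M$ tend to zero locally uniformly as $M\to\infty$. If the solutions of $\dot q=Y_0$ from a compact set exist on $[0,2\pi]$, then the time-$2\pi$ map converges to that of $Y_0$ in $C^1$ on this set.

*Theorem 2:* [Tikhonov, in the form of [16]] Consider the smooth system

$$\dot\xi=a_\omega(\xi,\sigma),\qquad\omega^{-2}\dot\sigma=b_\omega(\xi,\sigma)$$

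on an open set, and suppose the following.

H2.1) As $\omega\to\infty$, $(a_\omega,b_\omega)$ converges locally in $C^1$ to a smooth pair $(a,b)$.

H2.2) For a smooth map $\sigma_0(\xi)$, we have $b(\xi,\sigma_0)=0$ and $\partial_\sigma b(\xi,\sigma_0)$ is Hurwitz.

H2.3) For initial values in a given compact set, the solution of $\sigma'=b(\xi,\sigma)$ with $\xi$ frozen tends to $\sigma_0(\xi)$, and the solution $\bar\xi$ of $\dot\xi=a(\xi,\sigma_0(\xi))$ exists on $[0,T]$.

Then for large $\omega$ these solutions exist on $[0,T]$. The time-$t$ maps converge in $C^1$ to $(\bar\xi(t),\sigma_0(\bar\xi(t)))$, uniformly for $t$ in compact subsets of $(0,T]$.

## IV. REGULARITY THAT SURVIVES AT THE VANISHING CONSTRAINT

### A. The Closed Loop with One Output

For $n=1$ we may write $V=(\dot y+ay)^2+py^2$ with $p>0$. Put $\gamma=c_3/2>0$, $z=\dot y/y$ and $v(z)=(z+a)^2+p$. Then

$$N/y^2=(z+\gamma)v(z)-(z+a)z^2. \tag{4}$$

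Strictness means $a>\gamma$. The right side of (4) is a quadratic with positive leading coefficient. It is negative at $-a$ and at $-\gamma$, and positive at $0$. Its roots therefore satisfy $z_2<-a<-\gamma<z_1<0$, and

$$\dot z=\begin{cases}-z^2,& z_2\le z\le z_1,\\ -(z+\gamma)v(z)/(z+a),&\text{otherwise.}\end{cases} \tag{5}$$

So $\dot z<0$, and the line $y=0$ is crossed transversally. The state turns about the origin with nonzero angular velocity. For some $T>0$ and $0<m_1<1$, every solution satisfies

$$\eta(t+T)=-m_1\eta(t). \tag{6}$$

### B. Hölder Continuity and Changes of Coordinates

*Theorem 3:* Let $(P,c_3)$ be strict with $c_3>0$. Then

a) the closed-loop vector field has a global Lipschitz constant $L$, and $\Phi$ and $J$ are Hölder with exponent $c_3/(c_3+2L)$ on bounded sets;

b) if a homeomorphism near $0$, which is $\beta$-Hölder together with its inverse, carries the closed loop to a $C^1$ system, then $\Phi$ is $\beta^2$-Hölder on bounded sets;

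c) if $n=1$, a bi-Lipschitz homeomorphism carries the closed loop to a linear system, and $\Phi$ is Lipschitz.

*Proof:* a) By strictness, (3) is locally Lipschitz away from $0$. It is homogeneous of degree one, hence globally Lipschitz. Two solutions starting in a bounded set differ by at most

$$\min\{e^{Lt}|\eta_0-\eta_0'|,\ Ce^{-c_3t/2}\}.$$

A weighted geometric mean of the two bounds gives the exponent. Since $\mu$ is Lipschitz and decays exponentially,

$$|J(\eta_0)-J(\eta_0')|\le C\|\Phi(\eta_0)-\Phi(\eta_0')\|_\infty . \tag{7}$$

b) The new equilibrium is stable and attracts nearby solutions at rate $\beta c_3/2$. Its Jacobian must be Hurwitz. Otherwise, solutions starting close to it in the center-unstable subspace would remain in a cone about that subspace and could not decay at this rate. The new system is therefore contracting on a small invariant ellipsoid. Changing coordinates back proves the claim near $0$, and homogeneity extends it.

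c) In polar coordinates, $\dot\vartheta=\omega(\vartheta)\neq0$ and $(\log r)^{\textstyle\cdot}=\kappa(\vartheta)$, with $\omega$ and $\kappa$ continuous. Let $\bar\omega$ and $\bar\kappa$ be their time averages over a turn. Define $\Theta'=\bar\omega/\omega$ and $k'=(\bar\kappa-\kappa)/\omega$. The map $(r,\vartheta)\mapsto(re^{k(\vartheta)},\Theta(\vartheta))$ is a homogeneous $C^1$ diffeomorphism away from $0$, hence bi-Lipschitz. It makes both rates constant. ∎

## V. UNIVERSAL DYNAMICS UNDER A VANISHING CONSTRAINT

Throughout this section, $D\subset R^k$ is a compact domain with smooth boundary, $f:D\to\operatorname{int}D$ is smooth, and $\delta>0$. The map $f$ need not be invertible.

### A. Realization of a Map

A smooth vector field on an open set $\mathcal O$ *$\delta$-realizes* $f$ if the following hold.

i) There is a smooth angle $\phi:\mathcal O\to R/2\pi Z$ with $\dot\phi>0$.

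ii) For a compact convex neighborhood $Z_0$ of $0$ in some Euclidean space, $\Sigma=D\times Z_0$ is embedded as a full-dimensional piece of $\{\phi=0\}$.

iii) Solutions from $\Sigma$ complete a turn of $\phi$ within $\mathcal O$. The return map $\mathcal R$ sends $\Sigma$ into its interior, and it is at $C^1$ distance less than $\delta$ from $(\xi,z)\mapsto(f(\xi),0)$.

With $\phi$ as the independent variable, $\mathcal R$ is a time-$2\pi$ map. The property therefore persists under $C^1$-small perturbations of the field near the compact set swept out by $\Sigma$.

### B. Three Reductions

We realize $f$ first with oscillators sharing one input, then with a first-order system that conserves a quadratic form, and finally with (2).

*Proposition 1:* There are an even $m$, a controllable pair $(\Omega,b)$ on $R^m$ with $\det\Omega>0$, and a smooth compactly supported $u:R^m\to R$ such that $\dot v=\Omega v+bu(v)$ $\delta$-realizes $f$ and

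$$1+\nabla u\,\Omega^{-1}b\ge\tfrac14\quad\text{everywhere.} \tag{8}$$

*Proof:* Extend $f$ smoothly to $R^k$. For $\varrho>0$, the map

$$f_\varrho(x,x')=(f(x)+\varrho x',\,-\varrho x)$$

is an orientation-preserving diffeomorphism of $R^{2k}=C^k$. Let $D'$ be the product of $D$ and the unit ball. For small $\varrho$, $f_\varrho$ maps $D'$ into its interior and is $C^1$ close to $(f,0)$ there.

The map $f_\varrho$ is smoothly isotopic to the identity [17, §6]. Cutting off the velocity of an isotopy that is stationary near its ends gives a field $Y(\phi,\xi)=(Y_1,\dots,Y_k)$ on $C^k$. This field is smooth, compactly supported and $2\pi$-periodic in $\phi$, and its period map is $f_\varrho$ on $D'$.

Choose a smooth periodic $\chi(\phi)\not\equiv0$ with values in $[0,1]$, supported in $(0,\pi/2)$. Fix $\Lambda$ so large that $\epsilon_0=\exp(-\Lambda\int_0^{2\pi}\chi\cos\phi\,d\phi)$ is much smaller than $\delta$. Choose smooth compactly supported functions as follows:

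- $\chi_1(\xi)\in[0,1]$ equals $1$ near the orbits of $Y$ from $D'$;
- $\chi_2(z)$ equals $z$ on $[-2,2]$, and $\Lambda\chi_2'\ge-1/4$;
- $\chi_3(z)$ equals $1$ on $[-2,2]$, and $2|\chi_3'|\sum_j|Y_j|\le1/4$.

For an integer $M\geq 2$, define

$$U(\phi,z,\xi)=-\Lambda\chi(\phi)\chi_1(\xi)\chi_2(z)+2\chi_3(z)\sum_{j=1}^k\operatorname{Re}\big(e^{ijM\phi}Y_j(\phi,\xi)\big).$$

Since $\chi\sin\phi\ge0$, we have $U_z\sin\phi\le1/2$.

On $C^{k+1}=R^m$ consider the system with real input $u$,

$$\dot v_0=iv_0+u,\qquad \dot v_j=ijMv_j+u\quad(1\le j\le k).$$

Its frequencies are distinct and positive, so it is controllable and $\det\Omega>0$. Put $\sigma=M^{-2}$, introduce coordinates

$$v_0=(1+\sigma z)e^{i\phi},\qquad v_j=\sigma e^{ijM\phi}\xi_j,$$

and set $u=\sigma U$. For large $M$ this extends by zero to a smooth compactly supported function. The closed loop is

$$\dot z=U\cos\phi,\qquad \dot\phi=1-\frac{\sigma U\sin\phi}{1+\sigma z},\qquad \dot\xi_j=e^{-ijM\phi}U+ijM(1-\dot\phi)\xi_j .$$

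The last term is $O(1/M)$, together with its derivatives in $(z,\xi)$. Take $\phi$ as the independent variable. Near the orbits from $D'\times[-1,1]$, the averaged system is

$$d\xi/d\phi=Y,\qquad dz/d\phi=-\Lambda\chi(\phi)\cos\phi\;z .$$

By Theorem 1 the return map converges in $C^1$ to $(f_\varrho(\xi),\epsilon_0z)$. Thus $f$ is $\delta$-realized for large $M$.

Finally, $\Omega^{-1}b=-i\,(1,1/M,\dots,1/(kM))$. Along this vector, $z$ has derivative $-\sin\phi/\sigma$. On the support of $u$, the derivatives of $\phi$ and $\xi$ are $O(1)$ and $O(M)$. Also $U_\phi=O(M)$ and $U_\xi=O(1)$. Hence

$$\nabla u\,\Omega^{-1}b=-U_z\sin\phi+O(\sigma M),$$

which gives (8) for large $M$. ∎

Write $\langle x,x'\rangle=\operatorname{Re}(x^*x')$ on $C^\ell$. Call a triple $(A,K,S)$ of real $\ell\times\ell$ matrices *admissible* if $K$ is diagonal and positive, $S=S^T>0$, and $SK+KS>0$. The system

$$\dot x=Ax-wKx,\qquad w=\frac{\langle x,SAx\rangle}{\langle x,SKx\rangle}, \tag{9}$$

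commutes with multiplication by nonzero complex numbers. It thus induces a vector field on the projective space of $C^\ell$. We use the chart $\xi=x/x_0$, where $x_0$ is the first coordinate.

*Proposition 2:* For some admissible triple, the field induced by (9) $\delta$-realizes $f$ within this chart.

*Proof:* The proof has three parts. We express the system of Proposition 1 through a single positive function, replace that function by a polynomial, and pass to monomial coordinates.

For the first part, let $2\tau_0>0$ be the least return time in Proposition 1, and fix a large $\beta$, to be specified at the end. By pole placement, choose a row vector $k_0$ such that $H=\Omega-bk_0$ has eigenvalues $-\beta,\dots,-m\beta$. After a linear change of variables, $H$ is diagonal. With $\tilde h=u+k_0v$ and $a=H^{-1}b$, the system is

$$\dot v=Hv+b\tilde h(v). \tag{10}$$

The function $\tilde h$ has bounded gradient. Since $m$ is even, $\det H>0$, and by (8)

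$$1+\nabla\tilde h\,a=\frac{\det\Omega}{\det H}\,(1+\nabla u\,\Omega^{-1}b)$$

is bounded below by a positive constant. The map $\zeta=v+a\tilde h(v)$ preserves each line parallel to $a$ and has slope bounded below on it. It is therefore a diffeomorphism of $R^m$.

Put $h(\zeta)=\tilde h(v)$. Then $\nabla h=\nabla\tilde h/(1+\nabla\tilde h\,a)$, so $\nabla h$ is bounded and $\sup\nabla h\,a<1$. Moreover $\dot v=H\zeta$, so $\dot\zeta=H\zeta+a\dot h$. This is the case $\theta=0$, $W=e^{2h}$ of the family

$$\dot\zeta=H\zeta+w\,(a-\theta\zeta),\qquad w=\frac{\nabla W\,H\zeta}{\mathcal T},\qquad \mathcal T=2W-\nabla W(a-\theta\zeta). \tag{11}$$

For the second part, take a closed ball $\mathcal B$ whose interior contains the orbits from $\Sigma$. For small $\theta>0$, system (11) still $\delta$-realizes $f$, and $\theta|w|<1$ on $\mathcal B$. Let $\zeta_*=a/\theta$, and let $\mathcal C$ be the convex hull of $\mathcal B$ and $\zeta_*$.

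At a point of $\mathcal C$ we have $a-\theta\zeta=t(a-\theta\zeta')$ for some $t\in[0,1]$ and $\zeta'\in\mathcal B$. The bounds on $\nabla h$ then give $\mathcal T>0$ on $\mathcal C$ for small $\theta$. Fix such a $\theta$. Along $\zeta_t=\zeta_*+e^{-\theta t}(\zeta-\zeta_*)$, the derivative of $e^{-2t}W(\zeta_t)$ is $-e^{-2t}\mathcal T(\zeta_t)$. Hence

$$W(\zeta)=\int_0^\infty e^{-2t}\mathcal T(\zeta_t)\,dt. \tag{12}$$

Let $\mathbf m(\zeta)$ be the vector of monomials $(\zeta-\zeta_*)^\kappa$ with $|\kappa|\le d$, ordered by degree, where $d\ge1$. For large $d$, some polynomial $q^T\mathbf m$ approximates $\sqrt{\mathcal T}$ as closely as desired in $C^2(\mathcal C)$. Let $\Xi$ be $qq^T$ plus a small positive multiple of $I$, and define

$$K=\operatorname{diag}(1+\theta|\kappa|),\qquad S=\int_0^\infty e^{-Kt}\,\Xi\,e^{-Kt}dt .$$

Then $S>0$ and $SK+KS=\Xi>0$. Since $e^{-Kt}\mathbf m(\zeta)=e^{-t}\mathbf m(\zeta_t)$, formula (12) shows that $\mathbf m^TS\mathbf m$ is as close to $W$ as desired in $C^2(\mathcal B)$.

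Replace $W$ by this polynomial. System (11) still $\delta$-realizes $f$. Its return times exceed $\tau_0$, and $\theta|w|<1$ on $\mathcal B$.

For the third part, define $A$ by $D\mathbf m(\zeta)H\zeta=A\mathbf m(\zeta)$. This matrix is lower triangular, its first row is zero, and its diagonal entries are at most $-\beta|\kappa|$. Its other entries couple degree $j$ only to degree $j-1$. Also $D\mathbf m\,(a-\theta\zeta)=-(K-I)\mathbf m$. Therefore

$$\nabla W\,H\zeta=2\mathbf m^TSA\mathbf m,\qquad \mathcal T=2\mathbf m^TSK\mathbf m,$$

and the functions $w$ in (9) and (11) agree at $\xi=\mathbf m(\zeta)$.

In the chart, (9) becomes $\dot\xi=(A-w(K-I))\xi$. Let $\zeta-\zeta_*$ be the real part of the degree-one block of $\xi$, and put $e=\xi-\mathbf m(\zeta)$. Then $(\zeta,e)$ are coordinates, with $e$ ranging over a real linear subspace, and

$$\dot\zeta=H\zeta+w\,(a-\theta\zeta),\qquad \dot e=(A-w(K-I))e .$$

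The set $e=0$ is invariant and carries (11). Near this set, the diagonal entries acting on $e$ are at most $-(\beta-1)$. Weighting the entries of degree $j$ by the $j$th power of a small number makes the other entries small. In the resulting Euclidean norm, $|e(t)|\le e^{-(\beta-2)t}|e(0)|$.

The return map thus has the form $(\hat{\mathcal R}(p,e),\,\mathcal M(p,e)e)$. Here $\hat{\mathcal R}(p,0)$ is the return map of (11), $\mathcal M$ is smooth, and $\|\mathcal M\|\le e^{-(\beta-2)\tau_0}$. Substitute $e=\varrho z'$ and restrict to $|z'|\le\varrho$. The derivative of the first component in $z'$ and that of the second in $p$ are both $O(\varrho)$.

The new map therefore sends its domain into the interior. It lies within $O(e^{-(\beta-2)\tau_0})+O(\varrho)$ of $(\hat{\mathcal R}(p,0),0)$ in $C^1$, and the constant in the first term is absolute. Choosing $\beta$ large at the outset and $\varrho$ small completes the proof. ∎

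*Proposition 3:* Suppose that the field induced by (9) $\delta$-realizes $f$ within the chart $x_0\neq0$. Identify $R^{2\ell}$ with $C^\ell$ and let $n=2\ell$. Then there is a Hermitian $P$ such that $(P,0)$ is strict and the field induced by (1), (3) on projective space $\delta$-realizes $f$ within $\{\lambda>0\}$.

*Proof:* Let $B=rK-A$, with $r$ so large that $SB+B^TS>0$. Then (9) reads

$$\dot x=\nu Kx-Bx,\qquad \nu=\frac{\langle x,SBx\rangle}{\langle x,SKx\rangle}>0 .$$

For parameters $c,\omega>0$, define

$$s=K^{-1}(\dot y-i\omega y+By),\qquad V=c\omega^2\langle y,Sy\rangle+\langle s,Ks\rangle . \tag{13}$$

The form $V$ is Hermitian and positive definite. Since $\frac12\partial V/\partial\dot y=s$, the notation agrees with Section II. With $\Delta=Ks-By$ we have

$$\dot y=i\omega y+\Delta,\qquad K\dot s=\mu+\omega^2(y+E),\qquad E=\frac{i(By-\Delta)}{\omega}+\frac{B\Delta}{\omega^2}.$$

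Because $\langle y,iSy\rangle=0$, for $c_3=0$ we obtain

$$N=\omega^2\big(c\langle y,S\Delta\rangle+\langle s,y+E\rangle\big).$$

At $s=0$ this equals $-c\omega^2\langle y,SBy\rangle$, so the design is strict.

Use the chart $\xi=y/y_0$, $\sigma=s/y_0$, and now write $\Delta=K\sigma-B\xi$, with first entry $\Delta_0$. Where $\lambda>0$, the closed loop is

$$\dot\xi=\Delta-\Delta_0\xi,\qquad \omega^{-2}K\dot\sigma=\xi-\lambda_0\sigma+O(1/\omega), \tag{14}$$

$$\lambda_0=\frac{c\langle\xi,S\Delta\rangle+\langle\sigma,\xi\rangle}{|\sigma|^2},\qquad \omega^{-2}\lambda=\lambda_0+O(1/\omega).$$

The remainders are $O(1/\omega)$ in $C^1$ on compact sets with $\sigma\neq0$.

At $\sigma=\nu(\xi)\xi$ we have $\langle\xi,S\Delta\rangle=0$ and $\lambda_0=1/\nu>0$. This point is therefore an equilibrium of the limiting fast equation, and the reduced equation is the one induced by (9). The Jacobian of the fast equation there is

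$$\sigma'\mapsto-\frac1\nu K^{-1}\Big(\Pi\sigma'+c\,\xi\,\frac{\langle KS\xi,\sigma'\rangle}{|\xi|^2}\Big),$$

where $\Pi$ is the real orthogonal projection onto the complement of $\xi$.

For $c=0$ this operator is similar to $-\nu^{-1}K^{-1/2}\Pi K^{-1/2}$. It has one simple zero eigenvalue, and all the others are negative. The zero eigenvalue has right eigenvector $\xi$ and left eigenvector $K\xi$, so its derivative in $c$ is

$$-\frac{\langle\xi,SK\xi\rangle}{\nu\langle\xi,K\xi\rangle}<0 .$$

By compactness, one small $c>0$ makes the Jacobian Hurwitz for all $\xi$. Fix it.

Keep the angle $\phi(\xi)$. Take a small, relatively compact neighborhood of the graph of $\nu\xi$ over the orbits from $\Sigma$, such that $\lambda_0>0$ and $\dot\phi>0$ on its closure. For large $\omega$, $\lambda>0$ there as well. Dividing (14) by $\dot\phi$ preserves the hypotheses of Theorem 2.

Parametrize the new section by $(p,z')$, where $p\in\Sigma$, $z'=\sigma-\nu\xi$, and $z'$ lies in a small ball. By Theorem 2, the return map converges in $C^1$ to $(\mathcal R(p),0)$ as $\omega\to\infty$. A large $\omega$ proves the claim. ∎

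### C. The Main Theorem

*Theorem 4:* [Main Theorem] Suppose that

H4.1) $D\subset R^k$ is a compact domain with smooth boundary;

H4.2) $f:D\to\operatorname{int}D$ is smooth, and $\delta>0$.

Then there exist an even $n$, a matrix $P>0$ and $\bar c>0$ such that, for every $c_3\in(0,\bar c]$,

a) $(P,c_3)$ is strict, and (2) is the controller obtained from some Riccati weight $Q>0$ with its standard rate;

b) identifying $R^n$ with $C^{n/2}$, the closed loop commutes with multiplication by nonzero complex numbers;

c) the induced flow on projective space $\delta$-realizes $f$ within the set $\{\lambda>0\}$, on which the controller is analytic.

*Proof:* Propositions 1–3 give strictness, b) and c) for $c_3=0$. Strictness is an open condition. On $\{\lambda>0\}$, a positive rate adds $c_3V/(2|s|^2)$ to $\lambda$. On compact subsets of projective space where $s\neq0$, this is a $C^1$-small perturbation, so c) persists for small $c_3$. The statement about $Q$ was shown in Section II-B. ∎

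## VI. CASE STUDY: A NOWHERE DIFFERENTIABLE CONTROL EFFORT

Realizing an expanding circle map shows that the exponent in Theorem 3a) has the right order, even along trajectories that never leave the smooth region of the controller.

*Theorem 5:* There exist $n$, $P$ and constants $\bar c,C_0>0$, with $C_0\bar c<1$, such that the following holds for each $c_3\in(0,\bar c]$. The design satisfies Theorem 4a), and there is a nonempty open, forward invariant cone $\mathcal U\subset\{\lambda>0\}$ such that neither $J$ nor $\Phi$ is $\alpha$-Hölder at any point of $\mathcal U$ for any $\alpha>C_0c_3$. In particular, $J$ is nowhere differentiable on $\mathcal U$.

The constant $L$ is bounded for $c_3\in(0,\bar c]$. So on $\mathcal U$ the pointwise Hölder exponents lie between two positive multiples of $c_3$.

*Proof:* We choose the design, describe its return map, and then estimate $J$.

Take $D=\{1/2\le|\xi|\le3/2\}\subset C$ and $f(\xi)=\xi^3/|\xi|^3$. Write points of $\Sigma$ as $(\vartheta,z)$, where $\vartheta=\arg\xi$ and $z$ collects $|\xi|-1$ and the other coordinates. Use the norm $\max(|\vartheta|,|z|)$, lifting $\vartheta$ to $R$.

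For small $\delta$, the return map at each stage of Section V is within $1/10$ of $(3\vartheta,0)$ in $C^1$. By the contraction principle it has fixed points $p_+$ and $p_-$ near $\vartheta=0$ and $\vartheta=\pi$. These vary continuously with the map. Let $\Gamma_\pm$ be the corresponding closed orbits.

We first arrange that, for $c_3=0$, the function $g=|\mu|^2/V$ has different time averages on $\Gamma_+$ and $\Gamma_-$.

Suppose that in (10) the averages of $e^{-2\tilde h}$ on the two orbits agree. Using a cutoff, replace $\tilde h$ near $\Gamma_+$ by $\tilde h(v+\varrho a)+\varrho$. Since $Ha=b$, the orbit $\Gamma_+$ is translated by $-\varrho a$, and its average is multiplied by $e^{-2\varrho}$. For small $\varrho$, all other properties of (10) used in Proposition 2 persist. We may therefore assume that the averages of $1/W$ differ. They still differ after the approximations in that proof, at the end of which $W=\langle\xi,S\xi\rangle$ on $\Gamma_\pm$.

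Next multiply all coordinates except $x_0$ by a small number. This preserves $K$, admissibility and the value of $\langle\xi,S\xi\rangle$, and it makes $|\xi|$ close to $1$ on $\Gamma_\pm$. So the averages of $|\xi|^2/\langle\xi,S\xi\rangle$ differ.

Finally, in Proposition 3 the closed orbits approach $\sigma=\nu\xi$ as $\omega\to\infty$. On them, $c\omega^{-2}g\to|\xi|^2/\langle\xi,S\xi\rangle$. A large $\omega$ gives the required design.

From now on, constants are independent of the small rate $c_3$. Let $\psi_t$ be the projective flow, and let $\mathcal U$ be the cone over $\bigcup_{t>0}\psi_t(\operatorname{int}\Sigma)$. It is open and forward invariant. On it $\dot V=-c_3V$, so

$$J=V\,j,\qquad j(p)=\int_0^\infty e^{-c_3t}g(\psi_tp)\,dt .$$

As $c_3\to0$, the numbers $c_3j(p_\pm)$ tend to the two averages. Hence

$$|j(p_+)-j(p_-)|\ge c'/c_3\quad\text{for some }c'>0. \tag{15}$$

Let $\tau\le\bar\tau$ be the return time. Split the integral for $j$ at $\tau$ and use $|j|\le C/c_3$. For $p,q\in\Sigma$ this gives

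$$\big|j(p)-j(q)-e^{-c_3\tau(p)}\big(j(\mathcal Rp)-j(\mathcal Rq)\big)\big|\le C|p-q| . \tag{16}$$

Call a pair of points *horizontal* if $|\Delta z|\le|\Delta\vartheta|$. Call a curve horizontal if all its pairs of points are. The map $\mathcal R$ sends horizontal pairs to horizontal pairs and at least doubles $|\Delta\vartheta|$. If neither a pair nor its image is horizontal, the distance shrinks by a factor of at least $10$.

A horizontal curve of $\vartheta$-length $4\pi$ contains an arc spanning $\vartheta(p_+)\pm1$ modulo $2\pi$. The image of such an arc contains another. By nested intervals, the curve contains a point $q_+$ whose iterates all stay within $\vartheta$-distance $1$ of $p_+$.

No iterate other than $p_+$ itself can form a horizontal pair with $p_+$, so $|\mathcal R^iq_+-p_+|\le C10^{-i}$. Iterating (16) gives $|j(q_+)-j(p_+)|\le C$. The same argument gives a point $q_-$ for $p_-$. By (15),

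$$|j(q_+)-j(q_-)|\ge c'/c_3-2C . \tag{17}$$

Now fix $p\in\operatorname{int}\Sigma$ and an integer $l\geq1$. Choose a segment through $p$, with $z$ constant, whose $l$th image has $\vartheta$-length $4\pi$. Its $i$th image has diameter at most $4\pi2^{i-l}$ for $0\le i\le l$. Let $a_\pm$ be points of the segment that $\mathcal R^l$ sends to $q_\pm$.

Assume $e^{c_3\bar\tau}\le3/2$. Iterating (16) $l$ times and using (17), we get

$$|j(a_+)-j(a_-)|\ge e^{-c_3\bar\tau l}\Big(\frac{c'}{c_3}-C'-C'\sum_{i\ge1}(3/4)^i\Big)\ge e^{-c_3\bar\tau l}$$

for small $c_3$. Both $a_\pm$ lie within $4\pi2^{-l}$ of $p$. Letting $l\to\infty$ shows that $j$ is not $\alpha$-Hölder at $p$ for $\alpha>C_0c_3$, where $C_0=\bar\tau/\log2$.

For fixed $t$, the function $j\circ\psi_t-e^{c_3t}j$ is smooth near $p$. So the conclusion holds at $\psi_tp$ as well, and hence for $J$ on $\mathcal U$. Inequality (7) transfers it to $\Phi$. ∎

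## VII. CASE STUDY: SETPOINT REGULATION WITH TWO OUTPUTS

The fully actuated compass gait model of [1, Section VII] has two outputs, the joint errors. Feedback linearization turns it exactly into (1) with $n=2$. We apply the controller (2), which minimizes $|\mu|$ rather than torque, with one CLF block for each joint.

### A. A Floquet Criterion

Let

$$V=\sum_{i=1}^2\big[(\dot y_i+a_iy_i)^2+p_iy_i^2\big],\qquad p_i>0,\quad a_i>c_3/2>0 .$$

This design is strict. Write $\eta_i=(y_i,\dot y_i)$. The plane $\eta_2=0$ is invariant. On a nonzero solution in it, (6) holds and $\lambda(t)$ is $T$-periodic. The second joint then has the linearization

$$\ddot y_2+\lambda(t)(\dot y_2+a_2y_2)=0. \tag{18}$$

*Proposition 4:* If (18) has a Floquet multiplier of modulus $m_2>1$, then $\Phi$ is not $\alpha$-Hölder at the point $\eta_1=(0,1)$, $\eta_2=0$ for any

$$\alpha>\alpha_0=\frac{\log(1/m_1)}{\log(m_2/m_1)} .$$

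*Proof:* The monodromy matrix $\mathcal M$ has determinant $\exp(-\int_0^T\lambda)\in(0,1)$. Its eigenvalues are therefore real, and the second has modulus below $1$.

On the section $y_1=0$, put $q=\eta_2/\dot y_1$. Both $N$ and $|s|^2$ are sums over the joints. By strictness, (3) gives

$$\lambda(\eta)=\lambda(\eta_1,0)+O(|\eta_2|^2/|\eta_1|^2).$$

Grönwall's inequality and transversality then show that the next return is

$$\dot y_1\mapsto-m_1\dot y_1\,(1+O(|q|^2)),\qquad q\mapsto-\mathcal Mq/m_1+O(|q|^3).$$

Start with $\dot y_1=1$ and $q_0$ a dominant eigenvector of small length $\varrho$. While $|q_i|$ is below a fixed small $r_0$, the iterates stay in a cone about this eigenvector and grow geometrically. Thus $\sum|q_i|^2$ is bounded, and up to constant factors

$$|q_i|\asymp\varrho\,(m_2/m_1)^i,\qquad|\dot y_1|\asymp m_1^i .$$

When $|q_i|$ first reaches $r_0$, we have $|\eta_2|\asymp m_1^i\asymp\varrho^{\alpha_0}$. The unperturbed solution has $\eta_2\equiv0$, which proves the claim. ∎

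### B. Identity Weights and Stiff Weights

*Theorem 6:* Let $n\ge2$.

a) For $Q=I$ and its standard rate $c_3=(\sqrt3-1)/2$, the map $\Phi$ is not $0.84$-Hölder on any neighborhood of $0$. No bi-Lipschitz change of coordinates near $0$ makes the closed loop $C^1$.

b) For every $\alpha>0$ there is a strict design, decoupled by output and with the same $c_3$, such that $\Phi$ is not $\alpha$-Hölder on any neighborhood of $0$. No change of coordinates that is $\sqrt\alpha$-Hölder together with its inverse makes this closed loop $C^1$.

*Proof:* Additional decoupled outputs that start at zero remain at zero, so we take $n=2$. By homogeneity and Theorem 3b), it suffices to estimate $\alpha_0$.

a) The Riccati solution for each joint is $\begin{bmatrix}\sqrt3&1\\1&\sqrt3\end{bmatrix}$. After scaling, $a_i=a=1/\sqrt3$ and $p_i=p=2/3$, and $\gamma=(\sqrt3-1)/4$. The quadratic (4) is $(a+\gamma)z^2+(1+2a\gamma)z+\gamma$, with roots

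$$z_1\approx-0.169016,\qquad z_2\approx-1.424071 .$$

Let $\mathcal A=R\setminus[z_2,z_1]$. Partial fractions give

$$I_0=\int_{\mathcal A}\frac{dz}{v}=\frac1{\sqrt p}\Big(\pi-\arctan\frac{z_1+a}{\sqrt p}+\arctan\frac{z_2+a}{\sqrt p}\Big)\approx2.2955,$$

$$I_1=\int_{\mathcal A}\frac{dz}{(z+\gamma)v}=\frac1{v(-\gamma)}\Big(\log\frac{|z_2+\gamma|\sqrt{v(z_1)}}{(z_1+\gamma)\sqrt{v(z_2)}}-(a-\gamma)I_0\Big)\approx4.0457 .$$

By (5), the constraint is active for a time $I_0+(a-\gamma)I_1$ in each period. During this time $\dot V=-2\gamma V$. For the rest of the period $\dot y$ is constant and $V=\dot y^2v/z^2$. Therefore

$$\log m_1=-\gamma\big(I_0+(a-\gamma)I_1\big)+\log\frac{z_1}{z_2}+\frac12\log\frac{v(z_2)}{v(z_1)}\approx-2.590 .$$

Since $a_2=a_1$, the function $y_1$ itself solves (18), with multiplier $-m_1$. The other multiplier is $-m_2$, where $m_1m_2=\exp(-\int_0^T\lambda)$. From (4), (5) and $\dot y/y=z$, with symmetric principal values at infinity,

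$$\int_0^T\lambda\,dt=\int_{\mathcal A}\Big(\frac1{z+a}-\frac{z^2}{(z+\gamma)v}\Big)dz,\qquad \log m_1=\log\frac{z_1}{z_2}+\int_{\mathcal A}\frac{z(z+a)}{(z+\gamma)v}\,dz .$$

Adding these expressions gives

$$\log m_2=\log\frac{z_2\,(z_1+a)}{z_1\,|z_2+a|}-aI_0+a\gamma I_1\approx1.4020-1.3253+0.4275\approx0.504 .$$

Thus $m_2>1$ and $\alpha_0<2.591/(2.591+0.503)<0.84$.

b) Keep the first block and $c_3$, so that $m_1$ and $\lambda(t)$ are unchanged. Take $p_2=1$ and $a_2=k$ large. We show that $m_2$ is unbounded in $k$.

Shift time so that $\lambda>0$ exactly on $(0,t_1)$ within each period, where $t_1<T$. On $[0,t_1]$ the function $\lambda$ is smooth, with simple zeros at the ends. Let $\mathcal E$ be the transfer matrix of (18) over this interval, in the variables $(y_2,k^{-1/3}\dot y_2)$. We claim that $\mathcal E$ and $\mathcal E^{-1}$ are bounded as $k\to\infty$.

Within $k^{-1/3}$ of an endpoint, the coefficient matrix is $O(k^{1/3})$, so these two pieces contribute bounded factors with bounded inverses. On the remaining interval we use the Liouville transformation [18, Ch. 6]:

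$$\omega=\sqrt{k\lambda},\qquad Y=\omega^{1/2}e^{\frac12\int\lambda}\,y_2,\qquad d\sigma=\omega\,dt .$$

It gives $Y''+(1+\rho)Y=0$, with

$$\int|\rho|\,d\sigma\le\int\big(\omega^{-1/2}|(\omega^{-1/2})^{\textstyle\cdot\cdot}|+C\omega^{-1}\big)dt\le C'k^{-1/2}\int_{k^{-1/3}}^{t_1}t^{-5/2}dt=O(1).$$

By Grönwall's inequality, $|(Y,Y')|$ changes by a bounded factor in either direction. At both ends of this interval, $\omega\asymp k^{1/3}$ and $\dot\omega/\omega=O(k^{1/3})$. So $|(Y,Y')|\asymp k^{1/6}|(y_2,k^{-1/3}\dot y_2)|$ there, and the claim follows.

Consider the solution with $y_2(0)=1$ and $\dot y_2(0)=0$. By Sturm comparison, its Prüfer angle at $t_1$ is unbounded in $k$, and it is continuous in $k$. Hence $\mathcal E_{11}=0$ for arbitrarily large $k$. For these $k$, the bound on $\mathcal E^{-1}$ keeps $|\mathcal E_{21}|$ away from zero.

The interval $[t_1,T]$ contributes a shear, so the monodromy matrix has trace

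$$\mathcal E_{11}+\mathcal E_{22}+(T-t_1)\,k^{1/3}\mathcal E_{21}.$$

This is unbounded, while the determinant is constant. Thus $m_2\to\infty$ and $\alpha_0\to0$ along a sequence of values of $k$. ∎

## VIII. CONCLUSION

The differentiability result of [1] stops at the point where the CLF constraint vanishes. For strict quadratic CLFs on double integrators, this restriction can be removed by a bi-Lipschitz change of coordinates when there is one output. With two outputs it cannot be removed even for identity weights, and no Hölder exponent holds for the solution map across all designs. With enough outputs and a small rate, the closed loop can approximate any smooth return map while staying in the region where the controller is analytic. Its total effort can then be nowhere differentiable on an open set.

We do not bound the number of outputs needed in Theorems 4 and 5. The failure in Theorem 6 is established only at points of an invariant plane. We have not determined whether $\alpha_0\approx0.837$ is the exact exponent for identity weights, or whether two outputs suffice for chaos.
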